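\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,indentfirst}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\title{The detection boundary for small eigenvalues of a high dimensional covariance matrix with unknown spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many population eigenvalues must fall outside an interval $[a,b]$, $0<a<b$, before a test can detect them when the other eigenvalues are unknown. We assume that $p/n\to y\in(0,\infty)$, that the covariance matrices are bounded, and that their spectral distributions converge to an arbitrary law $F$ on $[a,b]$. The number of eigenvalues needed at a level $\theta\notin[a,b]$ is $p^{\omega+o(1)}$, where $\omega$ is the harmonic measure of $[a,b]$ at $\theta$ in the plane region $\{w: y\int t^2|w-t|^{-2}dF(t)>1\}$. Outside the closure of this region one eigenvalue suffices. A single test attains these bounds for all $F$ and $\theta$, in the independent component model with unknown mean and finite fourth moment. For Gaussian data no test improves the exponent. The same harmonic measure gives the optimal exponent for estimating spectral sums with rational derivative, including the population Stieltjes transform.
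\end{abstract}

\section{Introduction}
Small eigenvalues of a covariance matrix signal near-linear relations among the variables, and they govern the stability of every procedure that inverts the matrix. Let $X_1,\cdots,X_n$ be independent and identically distributed (i.i.d.) $p$-variate vectors with covariance matrix $\Sigma_p$, where $p/n\to y$. Most of what is known about detecting such eigenvalues concerns the simple hypothesis $\Sigma_p=I_p$. For $y<1$, Wang, Cao and Miao (2013) expressed the power of the corrected likelihood ratio test (LRT) of Bai et al.\ (2009) through
\[
L_l(\Sigma_p)=\tr(\Sigma_p)-\log|\Sigma_p|-p,
\]
and concluded that LRT responds strongly to even one eigenvalue near zero. For further results on power under this hypothesis, see Onatski et al.\ (2013, 2014), Cai and Ma (2013), Ke (2016) and Han, Jiang and Shen (2021).

Such conclusions rest on exact knowledge of the remaining eigenvalues. One eigenvalue at a fixed level changes $L_l$ by a constant, while a slight error in all the others changes it by a multiple of $p$. Someone who wants to know whether $\Sigma_p$ has small eigenvalues therefore faces the composite problem
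\begin{equation}\label{h0}
H_0:~aI_p\preceq\Sigma_p\preceq bI_p\quad vs\quad H_1:~\text{at least $k$ eigenvalues of $\Sigma_p$ are $\le\theta$},
\end{equation}
where $0<\theta<a<b$. The question is how large $k$ has to be.

Two lines of work bear on (\ref{h0}). The first concerns spiked models. If the population spectral distribution tends to $F$, a spike at $\theta$ produces an outlying sample eigenvalue when
\begin{equation}\label{bbp}
y\int\frac{t^2}{(\theta-t)^2}\,dF(t)<1
\end{equation}
(Baik et al., 2005; Baik and Silverstein, 2006; Bai and Yao, 2012). When (\ref{bbp}) fails, Dobriban (2017) showed that linear spectral statistics still have some power, but he took the null spectrum as given. The second line concerns estimation of the spectrum; see El Karoui (2008), Kong and Valiant (2017) and Koltchinskii (2024). The closest result is that of Deitmar (2025). Assuming moments of all orders, he estimated the population Stieltjes transform at the rate $n^{\eps-1}$ on a part of the complex region where the analogue of (\ref{bbp}) holds. He also observed that the Mar\v{c}enko--Pastur equation gives no direct access to the transform outside that region. These works do not say what an arbitrary procedure can achieve there.

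In this work we answer that question for every $y\in(0,\infty)$ and every limiting spectrum $F$ on $[a,b]$, assuming that $\|\Sigma_p\|$ is bounded. The critical value of $k$ in (\ref{h0}) is $p^{\omega_F(\theta)+o(1)}$, where $\omega_F$ is a harmonic measure in the region where (\ref{bbp}) fails. Thus the usual spike threshold is the point at which a polynomial detection boundary comes down to a single eigenvalue. We obtain the same result for eigenvalues above $b$, and a parallel result for estimation. The upper bounds need four moments and no knowledge of $F$, $\theta$ or the mean. The lower bounds are for Gaussian data and cover all procedures.

The main new step is a property of every bounded orthogonally invariant statistic of a Gaussian sample. The derivative of its mean with respect to a population eigenvalue is, up to a negligible error, a bounded holomorphic function of that eigenvalue inside the region above. We derive this from an information inequality of the type of Bhattacharyya (1946) and Newton interpolation at random nodes. Several other ingredients are borrowed. The unbiased cycle estimators of moments come from Li et al.\ (2014) and Kong and Valiant (2017), and location invariant versions of low order appear in Chen et al.\ (2010). Polynomial approximation and moment-based plug-in estimators are established tools for discrete distributions (Wu and Yang, 2019; Han, Jiao and Weissman, 2018). In that setting, minimax exponents were obtained from complex interpolation inequalities by Polyanskiy and Wu (2019).

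Section 2 describes the model and the test and states the results. Section 3 works out an example. The proofs are collected in the Appendix.

\section{Main Results}
We use the model of Wang, Cao and Miao (2013),
\begin{equation}\label{data}
X_i=\Sigma_p^{1/2}Y_i+\mu,\qquad i=1,\cdots,n.
\end{equation}
Here $\mu$ is unknown, and the entries of $Y_1,\cdots,Y_n$ are i.i.d.\ from a fixed unknown law with mean 0, variance 1 and finite fourth moment. By \emph{Gaussian data} we mean $N_p(0,\Sigma_p)$ observations. Throughout,
\[
p/n\to y\in(0,\infty),\qquad 0\prec\Sigma_p\preceq BI_p,\qquad J=[a,b],\qquad 0<a<b\le B,
\]
with $a,b,B$ fixed. The vector of eigenvalues of $\Sigma_p$ is $\lambda$. For $t\in(0,B]^p$, the empirical distribution of its coordinates is $F_t$. Convergence and neighbourhoods of distributions refer to the weak topology. We write $N_\theta(\Sigma_p)$ for the number of eigenvalues $\le\theta$ if $\theta<a$, and for the number $\ge\theta$ if $\theta>b$.

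For a distribution $F$ on $J$ and $w\in\mathbb C$, put
\[
\kappa_F(w)=y\int\frac{t^2}{|w-t|^2}\,dF(t),\qquad K_F=\{w:\kappa_F(w)>1\},
\]
and define the harmonic measure
\begin{equation}\label{omega}
\omega_F(w)=P\{\text{planar Brownian motion from $w$ hits $J$ before it leaves $K_F$}\}.
\end{equation}
We set $\omega_F=0$ outside $K_F$. The set $K_F$ is bounded and open, and $\omega_F>0$ on it (Lemma \ref{geom}). The following theorem is the source of all our lower bounds.

\begin{thm}\label{thm1}
Let $F$ be a distribution on $J$, and let $U$ be an open set with $\overline U\subset K_F$. There are constants $C,n_0$ and a neighbourhood $\mathcal N$ of $F$ with the following property for $n\ge n_0$. Let $\phi$ be a bounded real function of the Gram matrix $(X_i'X_l)_{i,l\le n}$. Let $\beta(t)$ and $\sigma^2(t)$ be its mean and variance for Gaussian data with population eigenvalues $t$. If $F_t\in\mathcal N$, there is a holomorphic function $\Psi$ on $U$ such that
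\[
\sup_U|\Psi|\le C\sigma(t),\qquad
t_j\Big|\frac{\partial\beta}{\partial t_j}(t)-\Psi(t_j)\Big|\le\frac{\sigma(t)}{p^2}\quad\text{whenever }t_j\in U.
\]
\end{thm}

We next define the test. Let $m=\lceil\log^2n\rceil$ and $\hat\tau_0=p$. For $1\le k\le m$ let
\[
\hat\tau_k=\operatorname{Ave}\ \tr\prod_{l=1}^k\tfrac12(X_{i_l}-X_{j_l})(X_{i_l}-X_{j_l})',
\]
where the average is over all $2k$-tuples of distinct indices. For a real polynomial $g=\sum_{k\le m}c_kx^k$, the statistic $\hat\tau(g)=\sum c_k\hat\tau_k$ is unbiased for $\tr g(\Sigma_p)$. Let $v_t(g)$ be the supremum of its standard deviation over all models (\ref{data}) with eigenvalues $t$ and fourth moment at most $\log n$. The distance from the data to a candidate spectrum $t$ is
\[
d_n(t)=\max_{1\le\deg g\le m}\frac{|\hat\tau(g)-\sum_jg(t_j)|}{v_t(g)}.
\]
Let $\hat t$ be a measurable minimizer of $d_n$ over $J^p$. The test is
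\begin{equation}\label{test}
\phi_n=I\big(d_n(\hat t\,)>m^2\big).
\end{equation}
It uses only $a$, $b$ and the data.

\begin{thm}\label{thm2}
Let $F$ be a distribution on $J$, let $\theta\in(0,B]\setminus J$, and let $\eps>0$.
\begin{itemize}
\item[(1)] Under model (\ref{data}), the size of $\phi_n$ over $H_0$ tends to 0. If $F_\lambda\to F$ and
\[
N_\theta(\Sigma_p)\ge p^{\omega_F(\theta)+\eps},
\]
then its power tends to 1. When $\kappa_F(\theta)<1$, the displayed condition can be replaced by $N_\theta(\Sigma_p)\ge1$.
\item[(2)] Let the data be Gaussian, $\eps<\omega_F(\theta)$ and $1\le k\le p^{\omega_F(\theta)-\eps}$. For any tests $\tilde\phi_n$ there are matrices $\Sigma_{p,0}$ and $\Sigma_{p,1}$, both with spectral distributions tending to $F$, such that $\Sigma_{p,0}$ satisfies $H_0$, $\Sigma_{p,1}$ has $k$ eigenvalues equal to $\theta$ and the others in $J$, and
\[
\limsup_{n\to\infty}\big(\E_{\Sigma_{p,1}}\tilde\phi_n-\E_{\Sigma_{p,0}}\tilde\phi_n\big)\le0.
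\]
\end{itemize}
\end{thm}

The tests in part (2) may depend on $F$ and $\theta$, so adaptation costs nothing in the exponent. Taking the worst $F$ gives the minimax boundary for (\ref{h0}). Write $\omega^*(\theta)=\sup_F\omega_F(\theta)$, where $F$ ranges over the distributions on $J$.

\begin{thm}\label{thm3}
Let $0<\theta<a$ and $\eps>0$.
\begin{itemize}
\item[(1)] Under model (\ref{data}), the power of $\phi_n$ tends to 1 uniformly over the matrices $\Sigma_p\preceq BI_p$ in $H_1$ if $k\ge p^{\omega^*(\theta)+\eps}$. If $\theta<a(1-\sqrt y)$, this holds with $k=1$.
\item[(2)] For Gaussian data and $1\le k\le p^{\omega^*(\theta)-\eps}$, the smallest power of any test over these matrices is at most its size plus $o(1)$.
\item[(3)] We have $\omega^*(\theta)<1$, and $\omega^*(\theta)>0$ if and only if $\theta>a(1-\sqrt y)$. If $y\le1$, $b\ge a(1+\sqrt y)$ and $\theta=a(1-h\sqrt y)$ with $0<h<1$, then
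\begin{equation}\label{arcsin}
\frac2\pi\arcsin\frac{1-h}{1+h}=\omega_{\delta_a}(\theta)<\omega^*(\theta)\le\frac2\pi\arcsin(1-h).
\end{equation}
\end{itemize}
\end{thm}

The strict inequality in (\ref{arcsin}) shows that the white spectrum $\delta_a$, which sets the threshold for one eigenvalue, is not the least favourable spectrum beyond that threshold.

The estimator $\hat t$ also attains the best exponent for spectral sums.

\begin{thm}\label{thm4}
Let $f$ be a real function on $J$ whose derivative is rational with no pole in $J$. Let $F$ be a distribution on $J$, and let $\omega$ be the largest value of $\omega_F$ at a pole of $f'$, with $\omega=0$ if there is no pole. Let $\eps>0$.
\begin{itemize}
\item[(1)] Under model (\ref{data}) and $H_0$, if $F_\lambda\to F$, the root mean squared error of $\sum_jf(\hat t_j)$ as an estimator of $\tr f(\Sigma_p)$ is $O(p^{\omega+\eps})$.
\item[(2)] For Gaussian data and $\eps<\omega$, any sequence of estimators has root mean squared error at least $p^{\omega-\eps}$ for all large $n$, along some sequence $\Sigma_p$ satisfying $H_0$ with $F_\lambda\to F$.
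\end{itemize}
\end{thm}

Apply this to the real and imaginary parts of $1/(t-w)$, where $w\notin J$. The optimal error for the Stieltjes transform $p^{-1}\tr(\Sigma_p-w)^{-1}$ is then $p^{\omega_F(w)-1+o(1)}$ inside $K_F$, and at most $p^{-1+o(1)}$ outside it. So the limitation that Deitmar (2025) noted for Mar\v{c}enko--Pastur inversion applies to every estimator. For $L_l$ the only pole is 0, and $\kappa_F(0)=y$. Its exponent therefore vanishes exactly when $y\le1$, which agrees with the bounds of Cai et al.\ (2015) for $p\le n$.

Our results identify exponents and leave factors $p^{o(1)}$ open. We make no claim about the cost of computing $\hat t$.

\section{An Example}
Take $y<1$, $a=1$, $b\ge1+\sqrt y$ and $\theta=1-h\sqrt y$ with $0<h<1$. Suppose first that the null hypothesis is $\Sigma_p=I_p$, and that $k=o(p)$ eigenvalues are moved to $\theta$. By Theorem 2 of Wang, Cao and Miao (2013), LRT is consistent as soon as $k\to\infty$.

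Now let the null hypothesis be $I_p\preceq\Sigma_p\preceq bI_p$. Even when it is known that $F_\lambda\to\delta_1$, about $p^{\omega_{\delta_1}(\theta)}$ eigenvalues at $\theta$ are needed. The table evaluates the formulas in (\ref{arcsin}); no simulation is involved.

\begin{center}
\begin{tabular}{lcccccc}
\hline
$h$ & 0.1 & 0.25 & 1/3 & 0.5 & 0.75 & 0.9\\
\hline
exponent for $F=\delta_1$ & 0.610 & 0.410 & 0.333 & 0.216 & 0.091 & 0.034\\
upper bound for all $F$ & 0.713 & 0.540 & 0.465 & 0.333 & 0.161 & 0.064\\
\hline
\end{tabular}
\end{center}

For instance, let $n=4p$. One eigenvalue at a fixed level below $1/2$ is detected whatever the other eigenvalues in $(0,B]$ are. At the level $5/6$ and with $F=\delta_1$, the number needed is $p^{1/3+o(1)}$.

\section{Appendix}
The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is always large. We drop the subscript $F$ from $\kappa$, $K$ and $\omega$ when $F$ is fixed.

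\subsection{Proof of Theorem \ref{thm1}}
The Gram matrix has the law of $G=\sum_{j\le p}t_j\xi_j\xi_j'$, where the $\xi_j$ are independent $N_n(0,I_n)$ vectors. Since $\phi$ is bounded, $\beta$ is smooth and $\sigma$ is continuous. By Montel's theorem it is enough to treat distinct $t_1,\cdots,t_p$, with $\mathcal N$ open. Put $W_j=\xi_j\xi_j'-I_n$. Differentiating the Gaussian density gives
\[
\psi_j:=\partial\beta/\partial t_j=\E[\phi\,\tr W_j]/(2t_j).
\]
Let $\psi[j_1,\cdots,j_r]$ be the divided difference of the values $\psi_{j_l}$ at the nodes $t_{j_l}$. Let $\sum^*$ denote summation over ordered tuples of distinct indices.

\begin{lem}\label{bessel}
If $r^2\le n/2$, then
$\sum^*t_{j_1}^2\cdots t_{j_r}^2\,\psi[j_1,\cdots,j_r]^2\le rn^r\sigma^2$.
\end{lem}

\noindent\emph{Proof.} We first show that, for distinct indices,
\begin{equation}\label{cycle}
\E[\phi\,\tr(W_{j_1}\cdots W_{j_r})]=2t_{j_1}\cdots t_{j_r}\,\psi[j_1,\cdots,j_r].
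\end{equation}
Each side is the integral of $\phi$ against a finite signed measure on the positive semidefinite cone. By uniqueness of Laplace transforms, it suffices to take $\phi=\exp(-\tr(\Theta G)/2)$ with $\Theta\succeq0$. Under the law tilted by this $\phi$, the $\xi_j$ are independent with covariance $(I+t_j\Theta)^{-1}$. The left side of (\ref{cycle}) is therefore
\[
(-1)^r\beta\,\tr\prod_{l}t_{j_l}\Theta(I+t_{j_l}\Theta)^{-1}.
\]
Also $\psi_j=-\frac12\beta\,\tr\{\Theta(I+t_j\Theta)^{-1}\}$. The divided difference of $x\mapsto u/(1+xu)$ at the nodes $t_{j_l}$ is $(-1)^{r-1}u^r/\prod_l(1+t_{j_l}u)$. This proves (\ref{cycle}).

For a set $A$ of $r$ indices, let $\chi_A$ be the average of $\tr(W_{j_1}\cdots W_{j_r})$ over all orderings of $A$. These variables are centred and mutually orthogonal. We compute $r!\,\E\chi_A^2$ by fixing the ordering in one factor and using
\[
\E(W_j)_{uv}(W_j)_{u'v'}=\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}.
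\]
Each resulting term corresponds to a bijection between the $2r$ index positions of the two traces that keeps the two positions of each $W_j$ together. Through this bijection the two traces define two perfect matchings of the $2r$ positions. The term equals $n$ raised to the number of cycles in their union. The first matching is fixed. Given the second, the bijection is determined by its value at one position, so each second matching occurs at most $2r$ times. By Wick's formula, the sum of these powers of $n$ over all perfect matchings is $\E|\xi_1|^{2r}$. Hence
\[
r!\,\E\chi_A^2\le2r\,n(n+2)\cdots(n+2r-2)\le4rn^r.
\]
Bessel's inequality and (\ref{cycle}) finish the proof. \hfill$\Box$

\medskip
\emph{Random nodes.} For each $w\in\overline U$, monotone convergence gives $\delta>0$ such that $y\int t^2(|w-t|+\delta)^{-2}dF(t)>1$. Cover $\overline U$ by finitely many of the corresponding open discs $D_\alpha$, with centres $w_\alpha$ and radii $\delta_\alpha$. Put $\ell_\alpha(j)=|w_\alpha-t_j|+\delta_\alpha$. Then $\ell_\alpha(j)\ge c$, and $|w-t_j|\le\ell_\alpha(j)$ for $w\in D_\alpha$. There are $\rho<1$ and an open neighbourhood $\mathcal N$ of $F$ such that, whenever $F_t\in\mathcal N$,
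\[
S_\alpha:=\sum_jt_j^2/\ell_\alpha(j)^2\ge n/\rho^2\quad\text{for all }\alpha.
\]
The probabilities $\pi_\alpha(j)=t_j^2/(\ell_\alpha(j)^2S_\alpha)$ satisfy
\[
\max_j\pi_\alpha(j)\le C/n,\qquad\sum_j\big(\pi_\alpha(j)\ell_\alpha(j)/t_j\big)^2\le\rho^2/n.
\]
Draw $j_1,\cdots,j_r$ independently from $\pi_{\alpha_1},\cdots,\pi_{\alpha_r}$, where $r\le2m$. The Cauchy--Schwarz inequality and Lemma \ref{bessel} give
\begin{equation}\label{draw}
\E\Big[|\psi[j_1,\cdots,j_r]|\prod_{l\le r}\ell_{\alpha_l}(j_l)\,;\ j_1,\cdots,j_r\text{ distinct}\Big]\le\sigma\sqrt r\,\rho^r.
\end{equation}

Now draw a list $A_\alpha$ of $m$ indices from each $\pi_\alpha$, all independently. With probability $1-O(m^2/n)$ all the indices drawn are distinct. The expectations below are restricted to this event. Let $P_\alpha$ be the polynomial of least degree with $P_\alpha(t_j)=\psi_j$ for $j\in A_\alpha$. By Newton's formula, adding a node $j$ to a list $A$ changes the interpolant by $\psi[A,j]\prod_{i\in A}(w-t_i)$. We use this in three ways.

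First, building $A_\alpha$ one node at a time and applying (\ref{draw}), we get
\[
\E\sup_{D_\alpha}|P_\alpha|\le C\sigma\sum_{r\ge1}\sqrt r\rho^r\le C\sigma.
\]
Second, comparing both $P_\alpha$ and $P_{\alpha'}$ with the interpolant on $A_\alpha\cup A_{\alpha'}$, we get
\[
\E\sup_{D_\alpha\cap D_{\alpha'}}|P_\alpha-P_{\alpha'}|\le C\sigma m^{3/2}\rho^m.
\]
Third, let $t_j\in D_\alpha$. If $j\in A_\alpha$, then $P_\alpha(t_j)=\psi_j$. Otherwise
$\psi_j-P_\alpha(t_j)=\psi[A_\alpha,j]\prod_{i\in A_\alpha}(t_j-t_i)$.
Using Lemma \ref{bessel} with $r=m+1$ and the last index fixed, we get
\[
\E\,t_j|\psi_j-P_\alpha(t_j)|\le\sigma\sqrt{(m+1)n}\,\rho^m.
\]

The factor $\rho^m$ is smaller than every power of $1/p$. By Markov's inequality, there is a realization of the lists for which the quantities of the first kind are at most $C\sigma$ and all the others are at most $\sigma p^{-3}$. Fix it.

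\emph{Gluing.} Choose smooth functions $\chi_\alpha$, compactly supported in $D_\alpha$, whose sum is 1 near $\overline U$. Put $\Psi_0=\sum\chi_\alpha P_\alpha$. On $U\cap D_\alpha$ we have $\Psi_0-P_\alpha=\sum_{\alpha'}\chi_{\alpha'}(P_{\alpha'}-P_\alpha)$. Hence $\Psi_0-P_\alpha$ and $\bar\partial\Psi_0$ are both $O(\sigma p^{-3})$ there. With $dA$ denoting area, the function
\[
\Psi(w)=\Psi_0(w)-\frac1\pi\int_U\frac{\bar\partial\Psi_0(z)}{w-z}\,dA(z)
\]
is holomorphic on $U$ and differs from $\Psi_0$ by $O(\sigma p^{-3})$. It has both required properties. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}
We need a variance bound and two lemmas from potential theory. The bound for graph sums used in the next proof is a special case of one in Bai and Silverstein (2010, Appendix A).

\begin{lem}\label{var}
Let $\Gamma$ be a finite union of closed contours that winds once around each $t_j$. Suppose that for all $w\in\Gamma$,
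\begin{equation}\label{contour}
\sum_j\frac{t_j^2}{|w-t_j|^2}\le n,\qquad\max_j\frac{t_j}{|w-t_j|}\le n^{1/5}.
\end{equation}
Then $v_t(g)\le m\int_\Gamma|g'(w)||dw|$ whenever $\deg g\le m$, for all $n$ beyond a bound that does not depend on $t$, $g$ or $\Gamma$.
\end{lem}

\noindent\emph{Proof.} We may take $\mu=0$. Put $Z_i=Y_iY_i'-I_p$ and $D_{ij}=Z_i-Y_iY_j'$. Then
\[
\tfrac12(Y_i-Y_j)(Y_i-Y_j)'=I_p+\tfrac12(D_{ij}+D_{ji}).
\]
By the symmetry of the average, $\hat\tau_k=\operatorname{Ave}\tr\prod_l\Sigma_p(I_p+D_{i_lj_l})$. By cyclicity of the trace, the terms containing $r\ge1$ factors $D$ add up to
\[
\frac kr\sum_{k_1+\cdots+k_r=k,\ k_l\ge1}\operatorname{Ave}\tr\prod_{l=1}^r\Sigma_p^{k_l}D_{i_lj_l}.
\]
Let $A=\Sigma_p(w-\Sigma_p)^{-1}$ and $U_r(w)=\operatorname{Ave}\tr\prod_{l\le r}AD_{i_lj_l}$. Expanding $A$ at $w=\infty$ gives
\begin{equation}\label{hoeff}
\hat\tau(g)-\tr g(\Sigma_p)=\sum_{r=1}^m\frac1{2\pi ir}\int_\Gamma g'(w)U_r(w)\,dw.
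\end{equation}
For $w\in\Gamma$, the matrix $A$ is complex symmetric, with $\|A\|_F^2\le n$ and $\|A\|\le n^{1/5}$.

Split $U_r$ into $2^r$ terms $\pm U_{r,S}$, where $S$ is the set of factors in which $Y_iY_j'$ is chosen. Let $s=|S|$. Then $U_{r,S}$ is the average of a multilinear form in $r+s$ distinct, independent, centred vectors $(Z_i,Y_i)$. Its second moment is a quadratic form in a tensor power of their covariance, so it can only increase if that covariance increases.

The off-diagonal entries of $Z_i$ are uncorrelated with its diagonal and with $Y_i$. Moreover, the covariance of $((Z_i)_{uu},(Y_i)_u)$ is at most $2\,\mathrm{diag}(\log n,1)$. We may therefore compute as if $Z$ and $Y$ were uncorrelated, with
\[
\E Y_uY_v=2\delta_{uv},\qquad
\E Z_{uv}Z_{u'v'}=\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}+2\log n\cdot I(u=v=u'=v').
\]
For $r=1$ and $s=0$, this gives $\E|U_{r,S}|^2\le2+2\log n$.

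In the other cases, represent the form by a red graph with $r$ edges, one for each $A$. It has $r-s$ vertices of degree two, for the $Z$'s, and $2s$ vertices of degree one, for the $Y$'s. It is a cycle if $s=0$, and a union of $s$ paths otherwise. Represent the conjugate form by a blue copy. The quantity
\[
n(n-1)\cdots(n-r-s+1)\,\E|U_{r,S}|^2
\]
is a sum over pairs $(\pi,\mathcal M)$. Here $\pi$ is a bijection from red to blue half-edges that maps vertices to vertices, and $\mathcal M$ is a set of $Z$-vertices at which all four indices are identified. The pair contributes $4^s(\log n)^{|\mathcal M|}$ times a sum over indices. That sum factorizes over the components of the graph whose vertices are the free indices and whose edges are the red and blue edges.

Call a red edge \emph{doubled} if $\pi$ maps it onto a blue edge and it does not touch $\mathcal M$. A doubled edge forms a component of value $\|A\|_F^2\le n$. Every other component has equally many red and blue edges, say $e_1$ of each, and $e_1\ge2$. Its vertices have degree two or four, so it has an Euler circuit. Follow this circuit, and at each vertex of degree four write $\delta_{uv}=\E\epsilon_u\epsilon_v$ with fresh independent random signs. The value of the component becomes the expected trace of a product of copies of $A$, $\bar A$ and diagonal sign matrices. Its modulus is at most $p\|A\|^{2e_1}$. Thus, if $e$ red edges are not doubled, the index sum has modulus at most $n^{r-e}(\sqrt p\,n^{2/5})^e$.

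There are at most $r^e$ choices for these $e$ edges. Each vertex of $\mathcal M$ is followed in the trace by one of them, so the weights $(\log n)^{|\mathcal M|}$ sum to at most $(1+\log n)^e$. Cutting the $e$ edges leaves at most $e+s+1$ pieces of the red graph. On each piece, $\pi$ is determined by its value at one half-edge, which leaves at most $(2r)^{e+s+1}$ choices of $\pi$. Since $r\le m$, we obtain
\[
\E|U_{r,S}|^2\le2n^{-s}4^s(2r)^{s+1}\sum_{e\ge0}\big(2r^2(1+\log n)\sqrt p\,n^{-3/5}\big)^e\le8r(8r/n)^s.
\]
Summing the $L^2$ norms over $S$ gives $\|U_r\|_2\le3\sqrt r$ for $r\ge2$, and $\|U_1\|_2\le C\sqrt{\log n}$. The lemma now follows from (\ref{hoeff}). \hfill$\Box$

\medskip
For a bounded open set $V$, define $\omega^V$ as in (\ref{omega}) with $V$ in place of $K$. We use the following standard facts (Ransford, 1995; M\"orters and Peres, 2010). Planar Brownian motion almost surely misses a given point at all positive times. Started on a closed segment, it meets the segment at arbitrarily small positive times. The function $\omega^V$ is continuous and superharmonic on $V$, and harmonic on $V\setminus J$.

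\begin{lem}\label{geom}
\begin{itemize}
\item[(1)] The set $K$ is bounded, open and symmetric about $\mathbb R$. From each $w\notin K$ there is an open vertical ray that misses $\overline K\cup\mathbb R$. Outside $\overline K\cup J$ we have $\kappa<1$.
\item[(2)] We have $\omega>0$ on $K$. On each half-line of $\mathbb R\setminus J$, the function $\omega$ is nondecreasing in the direction of $J$.
\end{itemize}
\end{lem}

\noindent\emph{Proof.} The function $\kappa$ is lower semicontinuous, continuous off $J$, and tends to 0 at infinity. It increases strictly as $w$ moves vertically toward $\mathbb R$, and as a real $w$ moves toward $J$. This gives (1). It also shows that every point of $K$ is joined to $J$ by a path in $K$, so $\omega>0$ on $K$.

Let $x<x'<a$ and $0<c<\omega(x)$. The component of $\{\omega>c\}$ containing $x$ meets $J$. Otherwise, stopping the Brownian motion on its boundary would give $\omega(x)\le c$. Take a path from $x$ to $J$ in this component, and close it by its mirror image. The resulting loop lies in $\{\omega>c\}$. It either passes through $x'$ or has odd winding number around $x'$. By (1), every bounded component of its complement lies in $K$. The minimum principle gives $\omega(x')\ge c$. The other half-line is treated in the same way. \hfill$\Box$

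\begin{lem}\label{poly}
Let $T$ be a compact subset of $[0,B]\setminus J$, or a finite subset of $\mathbb C\setminus J$ symmetric about $\mathbb R$. Let $\gamma>0$ satisfy $\omega<\gamma$ on $T$. There are real polynomials $Q_n$ of degree $O(\log p)$, nonnegative on $\mathbb R$, such that
\[
Q_n\le1/p\ \text{ on }J,\qquad|Q_n|\le1\ \text{ near }\overline K\cup[0,B],\qquad|Q_n|\ge cp^{-\gamma}\ \text{ near }T.
\]
Here and below, ``near'' refers to a neighbourhood that does not depend on $n$.
\end{lem}

\noindent\emph{Proof.} By Lemma \ref{geom}, the compact set $\mathcal K=\overline K\cup[0,B]\cup T$ has connected complement. Let $V_j$ be its open $1/j$-neighbourhood with all holes filled. Then $V_j\downarrow\mathcal K$. For $w\in T$, the values $\omega^{V_j}(w)$ decrease to the probability that the path stays in $\mathcal K$ until it hits $J$.

This probability equals $\omega(w)$. Indeed, suppose the path is outside $K$ at some time before it hits $J$. Immediately after the first such time it meets the ray of Lemma \ref{geom}, and so it leaves $\mathcal K$. Suppose instead that it first leaves $K$ exactly when it hits $J$. Until then its real part stays in one component of $K\cap\mathbb R$, so it must hit one of the two endpoints of that component. This has probability zero.

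By compactness, some $V=V_j$ has $\max_T\omega^V<\gamma-4\eta$ for some $\eta>0$. The components of $V$ are simply connected. The Riesz decomposition therefore gives
\[
-\omega^V(w)=\int_J\log|w-x|\,d\nu(x)+\operatorname{Re}u(w),
\]
with $\nu$ a finite measure and $u$ holomorphic on $V$. Choose points $x_i\in J$ such that $\Lambda^{-1}\sum_i\delta_{x_i}\to\nu$ as $\Lambda\to\infty$. Put $G_\Lambda(w)=e^{\Lambda(u(w)-2\eta)}\prod_i(w-x_i)$. Then $\Lambda^{-1}\log|G_\Lambda|\to-\omega^V-2\eta$ locally uniformly on $V\setminus J$. Apply the maximum principle in a small neighbourhood of $J$ on whose closure $\omega^V>1-\eta$. For a large fixed $\Lambda$ we get
\[
|G_\Lambda|<e^{-\Lambda}\text{ on }J,\qquad|G_\Lambda|<1\text{ on }\mathcal K,\qquad|G_\Lambda|>e^{-\gamma\Lambda}\text{ on }T.
\]
By Runge's theorem, some polynomial $q$ satisfies the same strict inequalities. They extend to neighbourhoods by continuity. Take $Q_n(w)=\big(q(w)\overline{q(\bar w)}\big)^{\lceil\log p/(2\Lambda)\rceil}$. \hfill$\Box$

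\medskip
We record two consequences of Lemma \ref{var}. A large fixed circle satisfies (\ref{contour}) for every $t\in(0,B]^p$. So, for each fixed $k$,
\begin{equation}\label{mom}
v_t(x^k)\le C_km.
\end{equation}
Next, let $\Omega$ be a neighbourhood of $\overline K\cup[0,B]$. Choose $\Gamma$ in $\Omega$, disjoint from this compact set and winding once around it. Then $\max_\Gamma\kappa<1$. Hence there is a neighbourhood $\mathcal N$ of $F$ such that
\begin{equation}\label{local}
v_t(g)\le Cm\sup_\Omega|g'|\qquad\text{whenever }F_t\in\mathcal N.
\end{equation}

\medskip
\noindent\emph{Proof of part (1).} The function $v_t$ is a seminorm. It is positive for nonconstant $g$, since a Gaussian statistic with zero variance has a mean that does not depend on $\Sigma_p$. It is continuous in $(t,g)$, since the variance is a polynomial in $\Sigma_p^{1/2}$, the coefficients of $g$, and the third and fourth moments. So $d_n$ is continuous and $\hat t$ exists.

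By Auerbach's lemma, the polynomials of degree at most $m$, taken modulo constants, have a basis $g_1,\cdots,g_m$ with $v_\lambda(g_i)=1$ in which every coordinate of $g$ has modulus at most $v_\lambda(g)$. Thus $d_n(\lambda)\le\sum_i|\hat\tau(g_i)-\tr g_i(\Sigma_p)|$, and
\begin{equation}\label{dn}
\E\,d_n(\lambda)^2\le m^2.
\end{equation}
The size of $\phi_n$ is therefore at most $m^{-2}$.

Suppose the power does not tend to 1. By (\ref{dn}), along a subsequence there is a sample with both $d_n(\lambda)\le m^2$ and $d_n(\hat t\,)\le m^2$. So there are nonrandom $t\in J^p$ such that
\begin{equation}\label{close}
\Big|\sum_jg(\lambda_j)-\sum_jg(t_j)\Big|\le m^2\big(v_\lambda(g)+v_t(g)\big)\qquad\text{whenever }\deg g\le m.
\end{equation}
By (\ref{mom}), $F_t$ and $F_\lambda$ have the same limiting moments, so $F_t\to F$. Let $T\subset[0,B]\setminus J$ be compact, and let $\omega<\gamma$ on $T$. Put $g=Q_n$ in (\ref{close}), and use (\ref{local}) and Cauchy's estimate. Since $Q_n\ge0$ on $\mathbb R$ and $\sum_jQ_n(t_j)\le1$, we obtain
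\begin{equation}\label{count}
\#\{j:\lambda_j\in T\}\le Cm^3p^\gamma.
\end{equation}
Take $T=[0,\theta]$ if $\theta<a$, and $T=[\theta,B]$ if $\theta>b$. By Lemma \ref{geom}(2) we may use $\gamma=\omega(\theta)+\eps/2$. Then (\ref{count}) contradicts $N_\theta\ge p^{\omega(\theta)+\eps}$.

Now assume only that $\kappa(\theta)<1$ and $N_\theta\ge1$. The same $T$ is disjoint from $\mathcal K_1=\overline K\cup J$, and $\mathcal K_1\cup T$ has connected complement. Runge's theorem, followed by symmetrization as in Lemma \ref{poly}, gives a real polynomial $q_1$ that is nonnegative on $\mathbb R$, with $|q_1|<e^{-1}$ on $\mathcal K_1$ and $q_1>e$ on $T$. Choose $C_1\ge1$ with $|q_1|<e^{C_1}$ on $\overline K\cup[0,B]$. Let $\gamma=1/(20C_1)$, take $Q_n$ for this $T$ and $\gamma$, and put $g=Q_nq_1^{\lceil\gamma\log p\rceil}$. Then $g\ge0$ on $\mathbb R$, $g\ge c$ on $T$, and $g\le p^{-1-\gamma}$ on $J$. So the left side of (\ref{close}) is at least $c-p^{-\gamma}$. Moreover,
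\[
|g'|\le Cp^{-\gamma}\ \text{ on }W,\qquad|g'|\le Cp^{1/20}\ \text{ near }[0,B],
\]
where $W$ is a fixed compact polygonal neighbourhood of $\mathcal K_1$.

Let $W'$ be an open neighbourhood of $\mathcal K_1$ whose closure lies in the interior of $W$. Since $\omega=0$ on $[0,B]\setminus W'$, (\ref{count}) shows that at most $p^{1/20}$ of the $\lambda_j$ lie outside $W'$. Add to $W$ a disc of radius $Bn^{-1/5}$ around each of them, and let $\Gamma$ be the boundary of the union. The second condition in (\ref{contour}) holds for $\lambda$ on $\Gamma$. In the first condition, the exceptional eigenvalues contribute at most $p^{1/20}n^{2/5}=o(n)$. The others contribute $n(\kappa(w)+o(1))$ uniformly, and $\kappa\le1-c$ outside the interior of $W$. Lemma \ref{var} gives
\[
v_\lambda(g)\le Cm\big(p^{-\gamma}+p^{1/10}n^{-1/5}\big).
\]
With $\Gamma=\partial W$ it gives $v_t(g)\le Cmp^{-\gamma}$. The right side of (\ref{close}) thus tends to 0, which is a contradiction.

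\medskip
\noindent\emph{Proof of part (2).} Put $\eta=\eps/10$ and $\gamma=\omega(\theta)-5\eta>0$. Let $\mathcal S$ be the closed segment from $\theta$ to the nearer endpoint of $J$. It lies in $K$, and $\omega\ge\omega(\theta)$ on it by Lemma \ref{geom}. As open sets $V$ with closure in $K$ increase to $K$, the lower semicontinuous functions $\omega^V$ increase to $\omega$. By compactness we can fix open sets with $\overline V\subset U$ and $\overline U\subset K$ such that $\omega^V>\gamma$ on $\mathcal S$.

Let $M=\lceil p^\eta\rceil$ and $N=\lfloor p^{1-2\eta}\rfloor$. Put $z^0_i=a+(b-a)(i-\frac12)/M$ for $i\le M$. Let $\mathcal B$ be the Euclidean ball in $\mathbb R^M$ with centre $z^0$ and radius $r_0=(b-a)/(4M)$. We claim that if $G$ is holomorphic on $U$, $z\in\mathcal B$ and $\omega^V(w)\ge\gamma$, then
\begin{equation}\label{two}
|G(w)|\le Cp^{1-\gamma}\max_{i:\,z_i\in U}|G(z_i)|+Cp^{-\gamma}\sup_U|G|.
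\end{equation}
To see this, let $A_0=\max_{J\cap\overline V}|G|$ and $A_1=\sup_U|G|$. Since $\log|G|$ is subharmonic and $A_0\le A_1$,
\[
|G(w)|\le A_0^\gamma A_1^{1-\gamma}\le p^{1-\gamma}A_0+p^{-\gamma}A_1.
\]
For $x\in J\cap\overline V$, interpolate $G$ at the $L=\lceil1/\eta\rceil$ points $z_i$ closest to $x$. They lie within $C/M$ of $x$, hence in $U$, and they are at least $c/M$ apart. So the Lagrange weights are bounded, and the remainder is at most $CM^{-L}A_1\le CA_1/p$. This bounds $A_0$ and proves (\ref{two}).

Consider spectra with $k$ eigenvalues at $x\in\mathcal S$ and $N$ eigenvalues at each $z_i$, where $z\in\mathcal B$. Fix the other $p-k-MN$ eigenvalues at equally spaced quantiles of $F$. Since $k+MN=o(p)$, the spectral distributions tend to $F$ uniformly in $(x,z)$.

Let $\phi$ be the average of $\tilde\phi_n(OX_1,\cdots,OX_n)$ over Haar orthogonal matrices $O$. It is a function of the Gram matrix with values in $[0,1]$. Denote its power by $\beta(x,z)$. At each $(x,z)$, Theorem \ref{thm1} gives $\Psi$ with $\sup_U|\Psi|\le C$ and
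\[
|\partial_x\beta|\le k\big(|\Psi(x)|+Cp^{-2}\big),\qquad|\Psi(z_i)|\le|\partial_{z_i}\beta|/N+Cp^{-2}\quad(z_i\in U).
\]
Apply (\ref{two}) with $G=\Psi$ and $w=x$. Since $kp^{-\gamma}\le p^{-5\eta}$, we get
\begin{equation}\label{hj}
|\partial_x\beta|\le\zeta\,(1+|\nabla_z\beta|),\qquad\zeta=Cp^{-3\eta}.
\end{equation}

Move $x$ at unit speed from the endpoint of $J$ to $\theta$. At the same time let $z$ start from $z^0$ and solve
\[
\dot z=-\zeta\,\nabla_z\beta\big/\sqrt{1+|\nabla_z\beta|^2}.
\]
Its total displacement is at most $B\zeta=o(r_0)$, so it stays in $\mathcal B$. By (\ref{hj}) and the inequality $s^2/\sqrt{1+s^2}\ge s-1$, the derivative of $\beta$ along this path is at most $2\zeta$. Hence the final power exceeds the initial power by at most $2B\zeta\to0$.

The initial spectrum satisfies $H_0$. The final spectrum has $k$ eigenvalues at $\theta$ and the others in $J$. Each value of $\beta$ is an average of the powers of $\tilde\phi_n$ over rotations. Choose $\Sigma_{p,0}$ with the initial spectrum and power at least the average, and $\Sigma_{p,1}$ with the final spectrum and power at most the average. \hfill$\Box$

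\subsection{Proof of Theorem \ref{thm3}}
Since $t/(t-\theta)$ decreases on $J$,
\begin{equation}\label{kmax}
\max_F\kappa_F(\theta)=\kappa_{\delta_a}(\theta)=ya^2/(a-\theta)^2.
\end{equation}
If part (1) failed, (\ref{close}) would hold along a sequence of alternatives. Pass to a subsequence on which $F_\lambda$ converges. By (\ref{mom}) its limit $F$ is also the limit of $F_t$, so it is supported on $J$. The proof of Theorem \ref{thm2}(1) then gives a contradiction. For $k=1$ it applies because (\ref{kmax}) gives $\kappa_F(\theta)<1$. Part (2) follows from Theorem \ref{thm2}(2), with $\eps/2$ in place of $\eps$, for any $F$ with $\omega_F(\theta)>\omega^*(\theta)-\eps/2$.

For part (3), the criterion for $\omega^*(\theta)>0$ follows from (\ref{kmax}) and Lemma \ref{geom}. If $w\in K_F$, then $|w-t|<t\sqrt y$ for some $t\in J$. Hence all the sets $K_F$ lie in one disc, and $\omega^*(\theta)<1$.

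To prove (\ref{arcsin}), rescale so that $a=1$. As $y\le1$, every $K_F$ lies in the half-plane $\operatorname{Re}w>1-\sqrt y$. The harmonic measure of $[1,\infty)$ in this half-plane is $\frac2\pi\operatorname{Re}\arcsin\{1+(w-1)/\sqrt y\}$. This gives the upper bound.

The set $K_{\delta_1}\setminus J$ is the disc $|w-1|<\sqrt y$ slit along a radius. Put $s=\{(w-1)/\sqrt y\}^{1/2}$ with $\operatorname{Im}s>0$. The map $w\mapsto-(s+1/s)/2$ takes the slit disc onto the upper half-plane. It sends the circle to $[-1,1]$ and $\theta$ to $i(1-h)/(2\sqrt h)$. Hence
\[
\omega_{\delta_1}(\theta)=\frac2\pi\arctan\frac{1-h}{2\sqrt h}=\frac2\pi\arcsin\frac{1-h}{1+h}.
\]
The same map shows that an arc of the circle of small length $d$, adjacent to the slit, has harmonic measure at least $cd^2$.

Finally, let $t_0=1+\sqrt y$ and $F=(1-u)\delta_1+u\delta_{t_0}$, with $u>0$ small. Then $K_F$ contains the disc $D=\{|w-1|^2<y(1-u)\}$. For $|w-t_0|<d$ we have $\kappa_F(w)\ge1-C(u+d)+yu/d^2$. So $K_F$ also contains $D'=\{|w-t_0|<d\}$ with $d=cu^{1/3}$.

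From $\theta$, Brownian motion hits $J$ inside $D$ with probability at least $\omega_{\delta_1}(\theta)-Cu$. With probability at least $cd^2$, it instead first reaches $\partial D$ within $d/2$ of $t_0$. By scaling, it then hits $[t_0-d,t_0]\subset J$ before leaving $D'$ with probability at least $c$. Therefore
\[
\omega_F(\theta)\ge\omega_{\delta_1}(\theta)-Cu+cu^{2/3},
\]
with constants that do not depend on $u$. For small $u$ this gives the strict inequality. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm4}}
\noindent\emph{Part (1).} Let $T$ be the set of poles of $f'$, and let $P_0$ be its polynomial part. Take $Q_n$ from Lemma \ref{poly} with $\gamma=\omega+\eps/2$. Let $\mathcal C$ consist of small circles of one fixed radius around the poles. Define a real polynomial $g$ by $g(a)=f(a)$ and
\[
g'(w)=P_0(w)+\frac1{2\pi i}\int_{\mathcal C}f'(z)\,\frac{Q_n(z)-Q_n(w)}{(w-z)Q_n(z)}\,dz.
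\]
For $w\in J$, omitting the term $Q_n(w)$ gives exactly $f'(w)$. Hence $|g-f|\le Cp^{\gamma-1}$ on $J$. Also $|g'|\le Cp^\gamma$ near $\overline K\cup[0,B]$. This is immediate for the part of the integral where $|w-z|\ge c$, and follows from Cauchy's estimate for $Q_n'$ on the rest.

Write $d=d_n(\lambda)$. Under $H_0$ we have $d_n(\hat t\,)\le d$, so (\ref{close}) holds with $t=\hat t$ and with $d$ in place of $m^2$. Let $\mathcal N$ be as in (\ref{local}). If $F_{\hat t}\in\mathcal N$, then
\begin{equation}\label{err}
\Big|\sum_jf(\hat t_j)-\tr f(\Sigma_p)\Big|\le Cp^\gamma(1+md).
\end{equation}
If $F_{\hat t}\notin\mathcal N$, then $F_{\hat t}$ and $F_\lambda$ differ by at least $c$ in one of finitely many fixed moments. By (\ref{mom}), $p\le Cmd$. The error is always at most $Cp$, so (\ref{err}) holds in this case too. The claim follows from (\ref{dn}).

\medskip
\noindent\emph{Part (2).} Write $f'=P/Q$ in lowest terms, and let $w_0$ be a pole with $\omega_F(w_0)=\omega$. Put $\eta=\eps/10$ and $\gamma=\omega-5\eta$. Choose $V$ and $U$ as in the proof of Theorem \ref{thm2}(2), now with $\omega^V(w_0)>\gamma$. Use the spectra of that proof with $k=0$.

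Suppose that, for some large $n$, an estimator has root mean squared error at most $R=p^{\omega-\eps}$ at every matrix with one of these spectra. Truncate it at $\pm p\max_J|f|$ and average it over rotations. By Jensen's inequality, the result is a bounded function of the Gram matrix with the same error bound. Its standard deviation is at most $R$, and its bias $u(z)$ satisfies $|u|\le R$ on $\mathcal B$.

The function $u(z)+3R|z-z^0|^2/r_0^2$ attains its minimum in the interior of $\mathcal B$. At that point $|\nabla u|\le6R/r_0\le CRM$. Apply Theorem \ref{thm1} there. We get $\sup_U|\Psi|\le CR$ and, for $z_i\in U$,
\[
|\Psi(z_i)-f'(z_i)|\le|\partial_{z_i}u|/N+CRp^{-2}\le CRp^{3\eta-1}.
\]
Now use (\ref{two}) with $G=Q\Psi-P$ and $w=w_0$. Since $R\ge1$,
\[
0<|P(w_0)|\le CRp^{3\eta-\gamma}=Cp^{-2\eta}.
\]
This is impossible for large $n$. \hfill$\Box$

\end{document}
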